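# Fair Diversification with a Fixed Number of Groups: Ratio 3+ε in Õ(kn) Time, and a Quadratic Barrier Below 3

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Definitions
3. Previous Work
4. Exchanging Many Points at Once
5. Perfect Fairness at a Fixed Threshold
6. Proof of the Approximation Result for Extended Metric Space
7. Proof of the Quadratic Lower Bound
8. Conclusion and Open Questions

## 1 Introduction

A useful summary of a dataset should avoid near-duplicates and should give every group its prescribed share. Fair Max-Min Diversification asks for such a summary: from $n$ points in $m$ groups, choose $k$ points that meet all group quotas and are as far apart as possible. Typically there are few groups, the summary is small, and the dataset is too large for all pairs to be compared. It is therefore natural to ask what can be achieved with roughly $kn$ distance evaluations.

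Gao [2024] studies this regime in *extended metric spaces*, where the triangle inequality is replaced by $c\cdot d(x,z)\le d(x,y)+d(y,z)$ for some $c\in(0,2]$. Theorem 5 of that paper gives a $4/c^2$-approximation for two groups in $O(kn)$ time. For more groups, the best earlier ratio we know of with a comparable running time is $(1+\epsilon)(m+1)$, for ordinary metrics [Addanki et al., 2022].

We show that for every fixed $m\ge2$ the answer is

$$\alpha=\frac{c+2}{c^2},$$

up to a factor $1+\epsilon$. For ordinary metrics, $\alpha=3$.

**Theorem 1.** *Let $c\in(0,2]$, $\epsilon\in(0,1]$ and $m\ge2$. There is a deterministic $(1+\epsilon)\alpha$-approximation algorithm with perfect fairness for $m$ disjoint groups in an extended metric space with factor $c$. Its running time is*

$$2^{O(m^2\log m)}\cdot k\log k\cdot\big(n\log(2\alpha/\epsilon)+k\log k\big).$$

*For $m=2$, the running time can be reduced to $O(kn\log(2\alpha/\epsilon))$.*

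**Theorem 2.** *Let $c\in(0,2)$ and $m\ge2$. Take any positive quotas with sum $k$, and any $n\ge2k$. Every algorithm, possibly randomized, that achieves perfect fairness and a ratio smaller than $\alpha$ with probability at least $2/3$ must evaluate at least $n^2/24-1$ distances in the worst case.*

For fixed $m$, $c$ and $\epsilon$, Theorem 1 takes time $O(kn\log k+k^2\log^2k)$. This is subquadratic whenever $k\le n^{1-\delta}$ for a fixed $\delta>0$, and Theorem 2 then shows that no subquadratic algorithm has a ratio below $\alpha$. For $m=2$, $c<2$ and a fixed $\epsilon<(2-c)/(2+c)$, Theorem 1 strictly improves the ratio $4/c^2$ in the same $O(kn)$ time.

The running time is exponential in $m$. We also do not improve the polynomial-time 2-approximation of Ansari et al. [2026] for two groups in a metric space. By Theorem 2, that ratio requires quadratic time.

**Paper Organization**

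Section 2 defines the problem and Section 3 reviews earlier results. Section 4 gives an exchange procedure that repairs a constant fraction of a large shortage at once, for fixed $m$. Section 5 uses it to reach perfect fairness at a given distance threshold. Section 6 proves Theorem 1, Section 7 proves Theorem 2, and Section 8 lists open questions.

## 2 Definitions

### 2.1 Fair Max-Min Diversification Problem with Extended Metric Space

**Definition 1** (Extended Metric Space). Let $d$ be a symmetric function on a finite set $\mathcal X$ that is zero on equal points and positive on distinct points. We call $(\mathcal X,d)$ an *extended metric space with factor* $c\in(0,2]$ if

$$c\cdot d(x,z)\le d(x,y)+d(y,z)\qquad\text{for all distinct }x,y,z\in\mathcal X.$$

For $c\le1$ the word "distinct" makes no difference. For $c>1$ it is needed, since taking $y=x$ would otherwise exclude every space with two points.

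**Definition 2** (Fair Max-Min Diversification). The $n$ points of $\mathcal X$ are partitioned into groups $\mathcal X_1,\dots,\mathcal X_m$, with quotas $1\le k_j\le|\mathcal X_j|$ and $k=\sum_jk_j$. For $S\subseteq\mathcal X$ and $I\subseteq[m]$, write $S_j=S\cap\mathcal X_j$ and $S_I=\bigcup_{j\in I}S_j$. A set $S$ is *fair*, or has *perfect fairness*, if $|S_j|=k_j$ for all $j$. The goal is a fair set that maximizes

$$\operatorname{div}(S)=\min_{u,v\in S,\ u\ne v}d(u,v).$$

We write $l^*$ for the optimum. A $\beta$-approximation is a fair set of diversity at least $l^*/\beta$. Throughout, $2\le m\le k$. A distance evaluation and an arithmetic operation each take unit time.

### 2.2 Conflict Graph

**Definition 3** (Conflict Graph). For $r>0$, the graph $G_r$ on $\mathcal X$ joins distinct points at distance at most $r$. We write $N[v]$ for the closed neighborhood of $v$, and $N[A]=\bigcup_{v\in A}N[v]$.

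A set is independent in $G_r$ exactly when its diversity exceeds $r$. The graph is never built explicitly. Computing one neighborhood takes $O(n)$ time.

**Lemma 1.** *Two points joined by a path of at most three edges in $G_r$ are at distance at most $\alpha r$. Hence, if $l^*>\alpha r$, an optimal set $O$ satisfies*

$$|N[v]\cap O|\le1\ \text{ for every point }v,\qquad |N[\{u,v\}]\cap O|\le1\ \text{ for every edge }uv.\tag{1}$$

*Proof.* The ends of a two-edge path are at distance at most $2r/c$. The ends of a three-edge path are therefore at distance at most $(2r/c+r)/c=\alpha r$. Since $c\le2$, we have $1\le2/c\le\alpha$, which covers the shorter paths. A violation of (1) would join two points of $O$ by a path of at most three edges. □

## 3 Previous Work

All results below concern disjoint groups and perfect fairness. They assume an ordinary metric unless stated otherwise. Even for one group, a ratio below 2 is NP-hard to achieve [Ravi et al., 1994].

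### 3.1 Results with Running Time Near-Linear in $n$

#### 3.1.1 4-Approximation, $m=2$

Moumoulidou et al. [2020] introduced the problem and the FairSwap algorithm. Gao [2024, Theorem 5] shows that for $m=2$, in an extended metric space with factor $c$, FairSwap returns a fair set of diversity at least $c^2l^*/4$ in $O(kn)$ time. We use this statement only to obtain the two-group running time in Theorem 1.

#### 3.1.2 5-Approximation, Small $k$

Fair-GMM [Moumoulidou et al., 2020] keeps $k$ points from each group and searches them exhaustively. It has ratio 5 and takes $O(kn+k^2(em)^k)$ time. Gao [2024, Section 5] gives a draft extension to extended metric spaces. Our Lemma 4 follows the Fair-GMM argument, with cruder constants.

#### 3.1.3 $(m+1)$-Approximation

Addanki et al. [2022] obtain ratio $(1+\epsilon)(m+1)$ in $O(nkm^3\epsilon^{-1}\log n)$ time. For $m=2$ this is already $3+O(\epsilon)$, and Section 6.3 is their clustering specialized to two groups. The new algorithmic content of Theorem 1 is therefore the case $m\ge3$.

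### 3.2 Results with Ratio Independent of $m$

| Reference | Ratio | Running time |
|---|---|---|
| Mahabadi et al. [2026] | 6 | $2^{O(m2^m)}\operatorname{poly}(n)$ |
| Mestre et al. [2026] | 4 | $2^{O(k)}\operatorname{poly}(n)$ |
| Ansari et al. [2026] | 4 | $n^{O((2m+1)^m)}$ |
| Ansari et al. [2026], $m=2$ | 2 | $\operatorname{poly}(n)$ |
| Theorem 1, $c=1$, fixed $\epsilon$ | $3+\epsilon$ | $2^{O(m^2\log m)}(kn\log k+k^2\log^2k)$ |

Ansari et al. also cite later work of Gao and Borodin on refined and relaxed metric spaces, which we have not consulted.

### 3.3 Techniques We Build On

The list of centers and its lexicographic signature in Section 5 come from the augmenting argument of Haxell [1995]. Graf and Haxell [2020] made that argument algorithmic, and Mestre et al. [2026] applied it to this problem. Counting dominating edges in place of dominating vertices is standard for independent transversals; see Meshulam [2003].

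Mahabadi et al. [2026] and Ansari et al. [2026] describe a candidate point by its number of conflicts in each group, as we do. Making progress in constant fractions is in the spirit of the lazy updates of Annamalai et al. [2017].

The earlier local searches for this problem keep points of the same group further apart, so that a candidate has at most one conflict per group. This costs a factor in the ratio. We allow a candidate to have up to $k$ conflicts, and handle this with two new ingredients. The first is the halving procedure of Section 4. The second is the restart rule of Section 5: if that procedure fails to remove the conflicts of a point, then the point conflicts with no optimal point and can be kept permanently.

## 4 Exchanging Many Points at Once

Fix a graph $G_r$, and put

$$\Lambda=(2m)^{m+2},\qquad M=2m\Lambda.$$

**Lemma 2.** *Let $T$ be an independent set with $|T|\le k$, and let $Y\subseteq\mathcal X$. In $O(m^2kn)$ time, $\mathrm{Exchange}(T,Y)$ returns an independent set $T'\subseteq T\cup Y$ with $|T'_j|\ge|T_j|$ for all $j$.*

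*Moreover, let $Q\subseteq Y$ be any set with $|Q|\le k$ and $|N[v]\cap Q|\le1$ for every $v\in\mathcal X$. Define*

$$g_j=|Q_j|-|T_j\cap N[Q]|,$$

*and suppose that $g_j\ge-m$ for all $j$. Then $|T'_i|-|T_i|\ge g_i/\Lambda$ for every $i$ with $g_i\ge\Lambda$.*

The procedure does not know $Q$. It searches for a number $s_j$ of points to insert in each group, such that every group receives at least as many points as it loses.

Write $b_\ell(v)=|N[v]\cap T_\ell|$. When $s_j>0$, call a point $v\in Y_j$ *admissible* if

$$b_\ell(v)\le\frac{s_\ell}{m\,s_j}\qquad\text{for all }\ell\in[m].$$

Taking $\ell=j$ shows that an admissible point has $b_j(v)=0$. In particular, it is not in $T$.

**Algorithm Outline: Exchange$(T,Y)$**

1. Set every $s_j$ to the least power of two larger than $k$.
2. Set $A=\emptyset$. Process the groups with $s_j>0$ in nondecreasing order of $s_j$. For group $j$, repeat $s_j$ times: add to $A$ an admissible point of $Y_j\setminus N[A]$.
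3. If some group $j$ runs out of such points, say that $j$ *fails*. Replace $s_j$ by $\lfloor s_j/2\rfloor$ and start Step 2 again.
4. When no group fails, return $T'=(T\setminus N[A])\cup A$.

*Proof of Lemma 2.*

**Running Time Analysis.** All values $b_\ell(v)$ are computed once, in $O(kn)$ time. Step 2 is started $O(m\log k)$ times, and each start spends $O(mn)$ time testing admissibility. Each insertion into $A$ costs $O(n)$.

When group $j$ fails, $|A|<ms_j$. The successive values of $s_j$ sum to at most $4k$, so all failed attempts together make $O(m^2k)$ insertions. The last attempt makes at most $2mk$. The total time is $O(m^2kn)$.

**Gain Analysis.** From now on, $s$ denotes the final vector. The set $T'$ is independent by construction. Group $\ell$ receives $s_\ell$ points and loses at most

$$\sum_{j\ne\ell,\ s_j>0}s_j\cdot\frac{s_\ell}{ms_j}\le\Big(1-\frac1m\Big)s_\ell.$$

Hence

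$$|T'_\ell|-|T_\ell|\ge s_\ell/m\qquad\text{for all }\ell.\tag{2}$$

It remains to bound $s_i$ from below. Put $t_j=\max(2s_j,1)$. Call $o\in Q_j$ *light* if $b_\ell(o)\le s_\ell/(mt_j)$ for all $\ell$.

*Step 1: $Q_j$ has at most $mt_j$ light points.* If group $j$ never failed, then $t_j>k\ge|Q_j|$. Otherwise, consider its last failure. At that moment its parameter was $t_j$, and every parameter was at least its final value. So every light point of $Q_j$ was admissible, and therefore lay in $N[A]$. We had $|A|<mt_j$, and each point of $A$ has at most one point of $Q$ in its closed neighborhood. The claim follows.

*Step 2: if $o\in Q_j$ is not light, then for some $\ell$,*

$$b_\ell(o)\ge\max\Big(1,\frac{t_\ell}{2mt_j}\Big).\tag{3}$$

Choose $\ell$ with $b_\ell(o)>s_\ell/(mt_j)$. Then $b_\ell(o)\ge1$. If $s_\ell\ge1$, then $s_\ell=t_\ell/2$, and (3) follows. If $s_\ell=0$, then $t_\ell=1$, and the maximum in (3) equals 1.

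*Step 3: prices.* Renumber the groups so that $t_1\ge\dots\ge t_m$. Define

$$q_1=\frac1{t_1},\qquad q_j=q_{j-1}\max\Big(1,\frac{t_{j-1}}{2mt_j}\Big)\quad(2\le j\le m).$$

The ratio of $q_jt_j$ to $q_{j-1}t_{j-1}$ lies in $[1/(2m),1]$. Therefore

$$(2m)^{1-m}\le q_jt_j\le1,\tag{4}$$

and in particular $q_j\le1$. We also have

$$q_j\le q_\ell\max\Big(1,\frac{t_\ell}{2mt_j}\Big)\qquad\text{for all }j,\ell.\tag{5}$$

For $\ell\ge j$, this holds because $q$ is nondecreasing. For $\ell<j$, the ratio $q_j/q_\ell$ is the product of the factors $\max(1,t_{a-1}/(2mt_a))$ over $\ell<a\le j$. If all these factors equal 1, then (5) holds. Otherwise one factor equals $t_{a-1}/(2mt_a)$, and each of the others is at most its own ratio $t_{a-1}/t_a$. The product is then at most $t_\ell/(2mt_j)$.

*Step 4: counting.* By (3) and (5), every point $o\in Q_j$ that is not light satisfies $q_j\le\sum_\ell q_\ell b_\ell(o)$. Each point of $T$ lies in $N[o]$ for at most one $o\in Q$, so $\sum_{o\in Q}b_\ell(o)=|T_\ell\cap N[Q]|$. Summing over $Q$ and using Step 1 for the light points gives

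$$\sum_jq_j|Q_j|\le\sum_jq_j\,mt_j+\sum_\ell q_\ell\,|T_\ell\cap N[Q]|.$$

By (4), this implies $\sum_jq_jg_j\le m^2$. Since $g_j\ge-m$ and $q_j\le1$, we get $q_ig_i<2m^2$. Applying (4) again,

$$g_i<2m^2(2m)^{m-1}t_i=\frac{\Lambda t_i}{4m}.$$

If $g_i\ge\Lambda$, then $t_i>4m$, so $s_i=t_i/2>2mg_i/\Lambda$. By (2), group $i$ gains at least $g_i/\Lambda$ points. □

## 5 Perfect Fairness at a Fixed Threshold

**Theorem 3.** *For every $r>0$, the procedure $\mathrm{Decide}(r)$ runs in $2^{O(m^2\log m)}kn\log k$ time. It either returns a fair set of diversity greater than $r$ or reports failure. It does not report failure when $l^*>\alpha r$.*

### 5.1 States and Signatures

A *state* consists of a set $F$ of permanently chosen points, a set $T$ of provisionally chosen points, and a list $w_1,\dots,w_p$ of *centers*. The sets $F$ and $T$ are disjoint, their union is independent in $G_r$, and the *shortages*

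$$h_j=k_j-|F_j|-|T_j|$$

are nonnegative. For $1\le a\le p$, the *blockers* of $w_a$ form the set $Z_a=N[w_a]\cap T$. Define

$$I_0=\{j:h_j>0\},\qquad I_a=I_{a-1}\cup\{j:Z_a\cap\mathcal X_j\ne\emptyset\}.$$

The state is *valid* if, for every $1\le a\le p$:

- **(V1)** the group of $w_a$ belongs to $I_{a-1}$;
- **(V2)** $w_a\notin N[F\cup T_{I_{a-1}}\cup\{w_1,\dots,w_{a-1}\}]$;
- **(V3)** $Z_a\ne\emptyset$.

In a valid state, no center lies in $T$, and the groups meeting $Z_a$ are exactly those of $I_a\setminus I_{a-1}$. So the sets $Z_a$ are disjoint, the sets $I_a$ strictly increase, and $p\le m-1$.

The *signature* of the state is $(D_0,\dots,D_p)$, where $D_0=\sum_jh_j$ and $D_a=|Z_a|$ for $a\ge1$. We compare signatures lexicographically, after padding them with entries $\infty$. Thus appending a center decreases the signature.

Each group $i\in I_p$ *contributes* a positive amount to exactly one entry. It contributes $h_i$ to $D_0$ if $i\in I_0$, and $|Z_a\cap\mathcal X_i|$ to $D_a$ if $i\in I_a\setminus I_{a-1}$.

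Finally, put

$$Y=\mathcal X\setminus N[F\cup\{w_1,\dots,w_p\}].$$

An *improvement* is an independent set $T'\subseteq T\cup Y$ such that $|T'_j|\ge|T_j|$ for all $j$, and $|T'_i|>|T_i|$ for some $i\in I_p$.

**Algorithm Outline: Commit$(T')$**

1. In each group $j$, delete points of $T'$ until at most $k_j-|F_j|$ remain. Delete points adjacent to a center first. Replace $T$ by the result.
2. Let $a$ be the least index for which $D_a$ has changed. Discard $w_{a+1},\dots,w_p$.
3. If $a\ge1$ and now $D_a=0$, remove $w_a$ from the list and call $\mathrm{Commit}(T\cup\{w_a\})$.

**Lemma 3.** *Committing an improvement in a valid state produces a valid state with a smaller signature. No entry increases in Step 1. If a group contributing $\delta$ to an entry has $\gamma$ more points in $T'$ than in $T$, then Step 1 reduces that entry by at least $\min(\gamma,\delta)$.*

*Proof.* After Step 1, no group has fewer points in $T$ than before. All new points lie in $Y$, so $F\cup T$ remains independent and no center acquires a blocker. Hence no entry increases.

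If the group in the statement belongs to $I_0$, its shortage drops by $\min(\gamma,\delta)$. Otherwise the group was full, so Step 1 deletes $\gamma$ of its points. Its points adjacent to centers all lie in a single set $Z_a$, and they are deleted first. So at most $\max(0,\delta-\gamma)$ of them remain. In particular, some entry changes and Step 2 is well defined.

If $a=0$, all centers are discarded and the state is valid. Suppose $a\ge1$. Then all shortages and the sets $Z_1,\dots,Z_{a-1}$ are unchanged, and so are $I_0,\dots,I_{a-1}$. Conditions (V1) and (V2) therefore still hold for $w_1,\dots,w_a$.

If $D_a>0$, the state is valid and its signature is smaller. If $D_a=0$, the state with centers $w_1,\dots,w_{a-1}$ is valid. By (V1) and (V2), the set $T\cup\{w_a\}$ is an improvement for that state. By induction on the number of centers, the recursive call decreases an entry of index less than $a$. □

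### 5.2 The Algorithm

**Algorithm Outline: Decide$(r)$**

Start with $F=T=\emptyset$ and no centers. While $D_0>0$, perform one of the following steps. When $D_0=0$, return $F\cup T$.

1. **Large step, if $D_p\ge M$.** Let $i$ be a group with the largest contribution to $D_p$, and let $T'=\mathrm{Exchange}(T,Y)$.
   - If $|T'_i|-|T_i|\ge D_p/M$, commit $T'$.
   - Otherwise, if $p=0$, report failure.
   - Otherwise *restart*: add $w_p$ to $F$, set $T=\emptyset$, and discard all centers.
2. **Small step, if $D_p<M$.**
   - **(a)** If some $i\in I_p$ has $|F_i|\ge2\Lambda$, let $T'=\mathrm{Exchange}(T,Y)$. Commit $T'$ if $|T'_i|>|T_i|$, and report failure otherwise.
   - **(b)** If there is no such $i$, choose $w\in Y_{I_p}\setminus N[T_{I_p}]$, and report failure if no such point exists. If $w$ has no neighbor in $T$, commit $T\cup\{w\}$. Otherwise append $w$ as a new center.

*Proof of Theorem 3.*

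**Validity.** Every committed set is an improvement, and every appended center satisfies (V1)–(V3). At a restart, $F\cup\{w_p\}$ is independent by (V2). The group $j$ of $w_p$ belongs to $I_{p-1}$, so it has a positive shortage or a point in $T$. Hence $|F_j|<k_j$ before $w_p$ is added.

All states are therefore valid. Any returned set is fair and independent in $G_r$.

**Running Time Analysis.** This part makes no assumption on $l^*$. A center from group $j$ is appended only when $|F_j|<2\Lambda$. So $|F_j|\le2\Lambda$ at all times, and there are at most $M$ restarts.

Between restarts, the signature strictly decreases at every step. Every entry except possibly the last is smaller than $M$: it was smaller than $M$ when the next center was appended, and it has not changed since. Thus each small step starts from a different signature, of length at most $m$ and with entries in $\{1,\dots,M-1\}$. There are at most $M^m$ small steps.

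Now consider a large step that commits. Group $i$ contributes at least $D_p/m$ and gains at least $D_p/M$ points. By Lemma 3, either $D_p$ shrinks by a factor of at least $1-1/M$ and remains the last entry, or the list of centers becomes shorter. In the second case the new last entry is smaller than $M$. So there are $O(M\log k)$ consecutive large steps at most.

Each step takes $O(m^2kn)$ time. The total time is

$$O(M^{m+2}\log k\cdot m^2kn)=2^{O(m^2\log m)}kn\log k.$$

**Approximation-Factor Analysis.** Assume $l^*>\alpha r$, and fix an optimal set $O$. It satisfies (1). We show by induction over the steps that no failure is reported and that

$$N[F]\cap O=\emptyset.\tag{6}$$

Let $Q=O\setminus N[\{w_1,\dots,w_p\}]$. By (6), $Q\subseteq Y$. By (1), $|Q_j|\ge k_j-m$ for every $j$, and $Q$ meets every closed neighborhood at most once. The quantities in Lemma 2 thus satisfy

$$g_j\ \ge\ k_j-m-|T_j\cap N[Q]|\ =\ |F_j|+h_j+|T_j\setminus N[Q]|-m\ \ge\ -m.\tag{7}$$

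*Small step (a).* By (7), $g_i\ge2\Lambda-m\ge\Lambda$. Lemma 2 gives a positive gain in group $i$, so no failure is reported.

*Small step (b).* Pair each center $w_a$ with one of its blockers. These blockers are distinct and belong to $T_{I_p}$. The set $T_{I_p}\cup\{w_1,\dots,w_p\}$ is thereby partitioned into $|T_{I_p}|$ parts, each an edge or a single point. By (1), its closed neighborhood contains at most $|T_{I_p}|$ points of $O$.

Since $I_0\subseteq I_p$ is nonempty, we have $|T_{I_p}|<\sum_{j\in I_p}k_j=|O_{I_p}|$. So some point of $O_{I_p}$ lies outside that neighborhood. By (6) it also lies outside $N[F]$, and it is a valid choice of $w$.

*Large step.* We claim that the step commits if $p=0$, or if $N[w_p]$ contains a point of $O$.

If $p=0$, then $h_i\ge D_p/m$. Suppose instead that $p\ge1$ and $o\in N[w_p]\cap O$. For each blocker $z\in Z_p$, apply (1) to the edge $w_pz$. It shows that $N[z]$ contains no point of $O$ other than possibly $o$. Since $o\notin Q$, no point of $Z_p$ lies in $N[Q]$. Hence $|T_i\setminus N[Q]|\ge|Z_p\cap\mathcal X_i|\ge D_p/m$.

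In both cases, (7) and $D_p\ge M$ give

$$g_i\ge\frac{D_p}{m}-m\ge\frac{D_p}{2m}\ge\Lambda.$$

By Lemma 2, group $i$ gains at least $D_p/(2m\Lambda)=D_p/M$ points. This proves the claim.

A large step therefore never reports failure. It restarts only when $N[w_p]\cap O=\emptyset$, in which case adding $w_p$ to $F$ preserves (6). □

## 6 Proof of the Approximation Result for Extended Metric Space

It remains to locate the threshold without examining all pairwise distances.

### 6.1 A Coarse Estimate

In each group $j$, run the farthest-point algorithm GMM [Ravi et al., 1994] until it has chosen $\min(k,|\mathcal X_j|)$ points. Call the result $P_j$, and let $P=\bigcup_jP_j$. This takes $O(kn)$ time in total. Let $l_P$ be the optimum of the instance restricted to $P$.

**Lemma 4.** $l_P\ge l^*/\alpha^2$.

*Proof.* Let $R_j$ be the largest distance from a point of $\mathcal X_j$ to its nearest point of $P_j$. By the farthest-point rule, the points of $P_j$ are pairwise at distance at least $R_j$. Put $\lambda=l^*/\alpha$.

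First consider the groups with $R_j<\lambda$. Replace each optimal point in these groups by its nearest point of $P_j$. The replacements of two different optimal points are at distance at least $\lambda$, and in particular are distinct. Otherwise the two optimal points would be joined by a path of at most three edges in $G_r$ for some $r<\lambda$, contradicting Lemma 1.

Every other group has $|P_j|=k$, and its points in $P_j$ are pairwise at distance at least $\lambda$. Any point is at distance less than $c\lambda/2$ from at most one point of such a set $P_j$. So, as long as fewer than $k$ points have been chosen, $P_j$ contains a point at distance at least $c\lambda/2$ from all of them. We can therefore fill the remaining quotas greedily. The resulting diversity is at least $c\lambda/2\ge\lambda/\alpha$. □

Sort the distinct pairwise distances in $P$ as $\delta_1<\dots<\delta_L$. One of them equals $l_P$. On the instance $P$, the call $\mathrm{Decide}(\delta_a/(2\alpha))$ succeeds whenever $\delta_a\le l_P$.

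Binary search finds an index $a$ at which the call succeeds, and for which either $a=L$ or the call at $a+1$ fails. Any such index has $\delta_a\ge l_P$. We thus obtain a fair set of diversity at least

$$\frac{l_P}{2\alpha}\ge\frac{l^*}{2\alpha^3}.$$

Since $|P|\le mk$, this takes $O(\log k)$ calls and $2^{O(m^2\log m)}k^2\log^2k$ time.

### 6.2 Refining the Estimate

*Proof of Theorem 1, general $m$.* Let $\delta$ be the diversity of the set just found. Put $r_-=\delta$ and $r_+=2\alpha^3\delta$. We maintain a fair set of diversity at least $r_-$, together with the inequality $l^*\le\alpha r_+$.

While $r_+>(1+\epsilon)r_-$, call $\mathrm{Decide}(r)$ on the whole instance with $r=(r_-+r_+)/2$. If it succeeds, keep its output and set $r_-=r$. If it fails, then $l^*\le\alpha r$ by Theorem 3, and we set $r_+=r$.

The difference $r_+-r_-$ halves at each call, and $r_-\ge\delta$ throughout. So there are $O(\log(2\alpha/\epsilon))$ calls. At the end, $l^*\le(1+\epsilon)\alpha r_-$. Adding the costs of the two searches gives the stated running time. □

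### 6.3 The $m=2$ Setting

*Proof of Theorem 1, $m=2$.* FairSwap gives, in $O(kn)$ time, a fair set of diversity at least $c^2l^*/4\ge l^*/\alpha^2$ (Section 3.1.1). So Section 6.2 can start from this set. It suffices to replace Decide by an $O(kn)$-time procedure with the same guarantee. We use the clustering of Addanki et al. [2022].

Build a sequence of clusters as follows. A group is *open* while fewer than $k$ clusters meet it. A point is *available* if its group is open and it lies outside $N[C]$ for every cluster $C$ built so far. While an available point $u$ exists, create the cluster $\{u,v\}$ if $u$ has an available neighbor $v$ in the other group, and the cluster $\{u\}$ otherwise.

There are at most $2k$ clusters, each costing $O(n)$ time. Points in different clusters are nonadjacent. By Hall's theorem, a fair set with at most one point per cluster exists exactly when there are at least $k$ clusters and at least $k_j$ of them meet group $j$, for $j=1,2$. In that case such a set is found by using the singleton clusters first. Otherwise we report failure.

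Suppose $l^*>\alpha r$, and let $O$ be optimal. If group $j$ closes, then $k$ clusters meet it. If it stays open, each $o\in O_j$ lies in $N[C]$ for some cluster $C$, and $o$ was available when the first such cluster was created. That cluster meets group $j$, because a singleton from the other group has no available neighbor in group $j$. By (1), different points of $O$ have different first clusters. So at least $k_j$ clusters meet group $j$.

Finally, if some group closes, there are at least $k$ clusters. If both stay open, the $k$ points of $O$ give $k$ different first clusters. Hence the procedure succeeds. □

## 7 Proof of the Quadratic Lower Bound

*Proof of Theorem 2.* We use the standard device of hiding one exceptional pair.

**Construction.** Take disjoint sets $A\subseteq\mathcal X_1$ and $B\subseteq\mathcal X_2$, with sizes as equal as possible and $|A|+|B|=n-k+2$. Since $n\ge2k$, both sizes are at least $n/4$. The remaining $k-2$ points are *padding*: $k_1-1$ in group 1, $k_2-1$ in group 2, and $k_j$ in each further group $j$.

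Choose a hidden pair $(a^*,b^*)\in A\times B$ uniformly at random. For distinct points, define

$$d(u,v)=\begin{cases}\alpha&\text{if }u\text{ or }v\text{ is padding, or }\{u,v\}=\{a^*,b^*\},\\ 2/c&\text{if }u,v\in A\text{ or }u,v\in B,\\ 1&\text{otherwise.}\end{cases}$$

**The space has factor $c$.** All distances are at least 1. So the required inequality holds for any side of length at most $2/c$ in any triangle.

A side of length $\alpha$ either has a padding endpoint or is the hidden pair. In both cases, one of the other two sides has length at least $2/c$. Those two sides therefore sum to at least $1+2/c=c\alpha$, as required.

**The hidden pair must be found.** The padding together with $a^*$ and $b^*$ is fair, so $l^*=\alpha>1$. Every fair set contains a point of $A$ and a point of $B$. Its diversity is 1 unless its intersection with $A\cup B$ is exactly $\{a^*,b^*\}$. An algorithm with ratio below $\alpha$ must therefore identify the hidden pair.

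Consider a deterministic algorithm that evaluates at most $q$ distances. Run it with the answer 1 for every pair in $A\times B$. This run queries at most $q$ such pairs, and its output is correct for at most one choice of the hidden pair. On a real instance, the algorithm follows the same run unless it queries the hidden pair. Its success probability is thus at most

$$\frac{q+1}{|A||B|}\le\frac{16(q+1)}{n^2}.$$

Averaging over the random choices of a randomized algorithm gives the same bound. Success probability $2/3$ then requires $q\ge n^2/24-1$. □

## 8 Conclusion and Open Questions

### 8.1 Conclusion

For every fixed number of disjoint groups, ratio $(1+\epsilon)(c+2)/c^2$ with perfect fairness is achievable in $O(kn\log k+k^2\log^2k)$ time, for fixed $c$ and $\epsilon$. For two groups, $O(kn)$ time suffices. When $c<2$ and $n\ge2k$, any ratio below $(c+2)/c^2$ requires $\Omega(n^2)$ distance evaluations.

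### 8.2 Open Questions

- Can the dependence on $m$ be made polynomial while the running time stays near $kn$?
- Can the factor $\log k$ be removed for fixed $m\ge3$? It comes from the consecutive large steps in Section 5.
- Does the same ratio hold in comparable time for a fixed number of overlapping groups? Inequality (2) uses the fact that each point counts toward one group only.
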